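# Iteration Lower Bounds for Index-Blind Interior-Point Algorithms with Unlimited Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for interior-point algorithms that see the whole constraint matrix, choose every scalar parameter with hindsight, and respect no neighborhood of the central path. The algorithms work in rounds, each consisting of unlimited matrix algebra and one layer of coordinatewise nonlinear operations. They are index-blind: they use neither the numbering of the variables nor random vectors. Newton systems, higher-order corrections and exact leverage scores are all permitted. In this class, bringing the objective error below $\exp(-L)$ times the duality gap of a central starting point, $L\ge1$, takes $\Theta(\min\{n,\sqrt nL\})$ rounds in the worst case. A single explicit linear program gives the lower bound for all algorithms and all $L$. If nonlinear functions may also be applied to every entry of a matrix, $\Omega(n^{1/3}L^{2/3})$ rounds are still needed for $2\le L\le n/512$.

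**Key words:** Linear programming, interior-point algorithms, lower bounds, leverage scores, matrix algebras

**Abbreviated title:** Lower bounds for index-blind LP algorithms

## 1. Introduction

We study the linear program (LP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

together with its dual (LD)

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ \ s\ge0 .$$

Here $A$ is a real $m\times n$ matrix of rank $m$. Writing $e$ for the all-ones vector, we take

$$b=Ae,\qquad c=e. \tag{1}$$

Thus $x=s=e$, $y=0$ is a central point with duality gap $n$. Any problem supplied with a central point takes this form after scaling and after subtracting a combination of the equations from the objective. Let $z^*$ be the optimal value. A feasible $x$ has *precision* $L$ if $e^Tx-z^*\le n\exp(-L)$. As in [16], $L$ measures accuracy and not input length.

Ye, Tapia and Zhang [16] showed that the Mizuno-Todd-Ye algorithm [10] can converge superlinearly while keeping its $O(\sqrt nL)$ bound, and their convergence assumption was later removed [15]. Local speed therefore costs nothing. The complementary question is whether extra work per iteration can buy a better global bound. One might take longer steps, tune the centering, solve more systems, or reweight the barrier by leverage scores as Vaidya [14] and Lee and Sidford [6] do.

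The classical lower bounds constrain the trajectory. Todd and Ye [13] obtain $\Omega(n^{1/3})$ for long-step primal-dual methods in a wide neighborhood. Deza, Nematollahi and Terlaky [4] obtain $\sqrt n$, up to logarithms, for methods that follow the standard central path closely. Their examples have logarithmic dimension, so they do not obstruct the $\tilde O(\sqrt mL)$ method of [6]. The exponential bounds of Allamigeon et al. [1],[2] concern paths in a neighborhood and require exponentially large $L$.

We leave the trajectory free and count only how often a nonlinear operation is fed back into the linear algebra. For the index-blind algorithms defined in Section 2, we prove two results.

* If the nonlinear operations act on vectors and on diagonals of matrices, the worst-case number of rounds is $\Theta(\min\{n,\sqrt nL\})$ for $L\ge1$ (Theorem 1). Hence, for $1\le L\le\sqrt n$, the algorithm of [16] is optimal in this class up to a constant. For $1\le L\le \sqrt m$, no member of the class improves on the Lee-Sidford bound by more than logarithmic factors.
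* If they act on all entries of matrices, $\Omega(n^{1/3}L^{2/3})$ rounds are necessary for $2\le L\le n/512$ (Theorem 2).

To our knowledge, no polynomial lower bound was previously known for either class. Neither bound can come from hiding the data, since the algorithms have the entire projection matrix.

Several ideas are borrowed. A chain that is uncovered one link at a time is the standard device for first-order lower bounds [11]. Subspaces closed under projection and products are used for dimension reduction in [12], and related partitions in [5]. Our classes resemble the matrix languages of [3], and the second is essentially the walk refinement of [7]. The sign matrix in Section 4 is adapted from McFarland [8].

## 2. Two Classes of Algorithms

Write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$ and $J=ee^T$. Let $\Delta(B)$ be the diagonal part of a matrix $B$, and let $P$ be the orthogonal projector onto $\ker A$. An *algebra* is a linear space of real $n\times n$ matrices that contains $I$ and is closed under products. Angle brackets denote the generated algebra. Define

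$$
\begin{aligned}
\mathcal A_0=\mathcal B_0&=\langle J,\ A^TA\rangle,\\
\mathcal A_{k+1}&=\langle B,\ \Delta(B)\ :\ B\in\mathcal A_k\rangle,\\
\mathcal B_{k+1}&=\langle \varphi(B_1,\dots,B_r)\ :\ r\ge 1,\ B_1,\dots,B_r\in\mathcal B_k\rangle,
\end{aligned}
$$

where $\varphi:\mathbf R^r\to\mathbf R$ is arbitrary and is applied entry by entry. Since $\Delta(B)$ is the entrywise product of $B$ and $I$, we have $\mathcal A_k\subseteq\mathcal B_k$.

**Definition.** A vector is *available after $k$ diagonal rounds* if it belongs to $\mathcal A_ke=\{Be:B\in\mathcal A_k\}$. It is *available after $k$ entrywise rounds* if it belongs to $\mathcal B_ke$. An *index-blind algorithm using $k$ rounds* of either kind is one whose output is available after that many rounds.

Nothing is assumed about how the scalar coefficients or the functions $\varphi$ are found. They may depend on the instance, on its solution, or on chance. The next lemma shows what a diagonal round includes.

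**Lemma 1.**

(i) $\mathcal A_k$ is closed under transposition, pseudo-inversion, and spectral functions of symmetric members. It contains $P$.

(ii) Let each of $z^1,\dots,z^r$ be a vector in $\mathcal A_ke$ or the diagonal of a member of $\mathcal A_k$. If $z_i=\varphi(z^1_i,\dots,z^r_i)$ for all $i$, then $\mathrm{diag}(z)\in\mathcal A_{k+1}$.

(iii) Let $X,S\in\mathcal A_k$ be positive diagonal matrices, and let $f,g,h\in\mathcal A_ke$. Then the solution $d_x,d_s$ of

$$Sd_x+Xd_s=h,\qquad d_x-f\in\ker A,\qquad d_s-g\in\operatorname{range}A^T \tag{2}$$

lies in $\mathcal A_ke$.

(iv) If $D\in\mathcal A_k$ is positive diagonal, then $\Pi_D=DA^T(AD^2A^T)^{-1}AD\in\mathcal A_k$.

**Proof.** The generators of $\mathcal A_k$ can be taken symmetric, which gives closure under transposition. A spectral function of a symmetric matrix is a polynomial in that matrix, and $B^+=(B^TB)^+B^T$. The matrices $P$ and $\Pi_D$ are spectral projectors of $A^TA$ and $DA^TAD$. This proves (i) and (iv).

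For (ii), note that $\mathrm{diag}(Be)=\Delta(BJ)$, so each $\mathrm{diag}(z^j)$ lies in $\mathcal A_{k+1}$. On the finitely many arguments that occur, $\varphi$ agrees with a polynomial.

For (iii), put $d_x=f+Pz$ and $d_s=g+(I-P)z$. Then (2) becomes

$$(SP+X(I-P))z=h-Sf-Xg .$$

If the left side vanishes, multiplication by $(Pz)^TX^{-1}$ gives $Pz=0$, and then $z=0$. The matrix is therefore invertible, and (i) applies. ∎

A Newton system whose scaling and right-hand side are formed coordinatewise from earlier vectors thus costs at most one diagonal round. This holds for any centering parameter and any primal and dual step lengths. Infeasible iterates correspond to $f=e-x$, $g=e-s$. An iteration of [16], or of Mehrotra's method [9], costs at most two rounds.

The leverage scores form the diagonal of $\Pi_D$, and any function of them can serve as a weight one round later. Entrywise rounds additionally allow one to form and invert matrices built from the entrywise square of $\Pi_D$, such as the exact Hessian of the volumetric barrier.

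We state the lower bounds for feasible outputs. They also apply to the duality gap, which is at least $e^Tx-z^*$. If an available $x\ge0$ is infeasible, put $\eta=\|(I-P)(x-e)\|_\infty$. Then

$$\hat x=\frac{e+P(x-e)+\eta e}{1+\eta}$$

is feasible, is available after the same number of rounds, and satisfies $e^T\hat x\le e^Tx+2n\eta$. The bounds then hold for $e^Tx-z^*+2n\eta$.

## 3. Diagonal Rounds

Let $p\ge2$, and let $f_1,\dots,f_p$ be the unit vectors of $\mathbf R^p$. The Helmert matrix $H$ is the orthogonal matrix whose rows are

$$h_1=\frac e{\sqrt p},\qquad h_{i+1}=\frac{(p-i)f_i-(f_{i+1}+\dots+f_p)}{\sqrt{(p-i)(p-i+1)}},\quad 1\le i<p .$$

Our program has $n=4p$ variables, grouped as

$$x^{a,+}=v^a+u^a,\qquad x^{a,-}=v^a-u^a,\qquad v^a,u^a\in\mathbf R^p,\quad a=1,2 .$$

The change of variables from $x$ to $(v,u)$ is a multiple of an orthogonal map, and $x\ge0$ means $v^a\ge|u^a|$. The $m=2p$ equations are

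$$u^2=H(v^1-e),\qquad u^1=H(v^2-e). \tag{3}$$

They hold at $x=e$, as (1) requires.

For $0\le k\le p-1$, define

$$F_k=\{v:v_{k+1}=\dots=v_p\},\qquad G_k=\{u:u_i=0\text{ for }i\ge k+2\},$$

$$R_k=\{x:\ v^1,v^2\in F_k,\ \ u^1,u^2\in G_k\}.$$

The vectors $h_{k+2},\dots,h_p$ form a basis of $F_k^\perp$. Consequently $HF_k=G_k$ and $HF_k^\perp=G_k^\perp$.

**Lemma 2.** For program (3), $\mathcal A_ke\subseteq R_k$ for $0\le k\le p-1$.

**Proof.** Put $a'=3-a$. Let $N_k^a$ consist of the vectors with $v^a\in F_k^\perp$, $u^{a'}\in G_k^\perp$ and $v^{a'}=u^a=0$. Then

$$\mathbf R^n=R_k\oplus N_k^1\oplus N_k^2$$

is an orthogonal decomposition. Let $\mathcal K_k$ be the set of matrices that map $R_k$ into itself and act on each $N_k^a$ by a rule

$$(v,u)\mapsto(\alpha_1^av+\alpha_2^aH^Tu,\ \ \alpha_3^aHv+\alpha_4^au) \tag{4}$$

with real coefficients. Since $H$ is orthogonal, $\mathcal K_k$ is an algebra. Since $e\in R_k$, it suffices to prove $\mathcal A_k\subseteq\mathcal K_k$.

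We have $J\in\mathcal K_0$ because $e\in R_0$. On each pair $(v^a,u^{a'})$, the matrix $A^TA$ is a multiple of the map $(v,u)\mapsto(v-H^Tu,\ u-Hv)$. It therefore lies in $\mathcal K_0$ too.

Next, $\mathcal K_k\subseteq\mathcal K_{k+1}$. Indeed, $N_{k+1}^a\subseteq N_k^a$. Moreover, $R_{k+1}$ is obtained from $R_k$ by adding, in each $N_k^a$, the plane spanned by $(h_{k+2},0)$ and $(0,f_{k+2})$, and (4) preserves that plane.

It remains to show that $\Delta(B)\in\mathcal K_{k+1}$ for $B\in\mathcal K_k$. Take $i\ge k+2$. The unit vector of the variable $x_i^{a,\pm}$ has $v^a=f_i/2$ and $u^a=\pm f_i/2$. Split it as $r+z+z'$, where

* $r\in R_k$ carries the component of $v^a$ in $F_k$;
* $z\in N_k^a$ carries the component of $v^a$ in $F_k^\perp$;
* $z'\in N_k^{a'}$ carries $u^a$.

The projection of $f_i$ on $F_k$ is $(f_{k+1}+\dots+f_p)/(p-k)$. Hence $r$, $\|z\|$ and $\|z'\|$ depend neither on $i$ nor on the sign. The three pieces lie in mutually orthogonal invariant subspaces of $B$, so the corresponding diagonal entry of $B$ is

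$$d^a=r^TBr+\alpha_1^a\|z\|^2+\alpha_4^{a'}\|z'\|^2 .$$

This number depends only on $a$.

Every vector of $N_{k+1}^a$ is supported on indices $i\ge k+2$. So $\Delta(B)$ acts there by $(v,u)\mapsto(d^av,d^{a'}u)$, which has the form (4). Being symmetric, $\Delta(B)$ also preserves $R_{k+1}$. Thus $\Delta(B)\in\mathcal K_{k+1}$, and induction completes the proof. ∎

We now measure how far $R_k$ is from optimality. Put $\omega_j=(\sqrt j-1)/(\sqrt j+1)$.

**Lemma 3.** Program (3) has $z^*=n/2$. For $0\le k\le p-2$, every feasible $x\in R_k$ satisfies

$$e^Tx-z^*\ge\frac n2\prod_{j=p-k}^{p}\omega_j .$$

The same bound holds for $z^*-b^Ty$ when $(y,s)$ is dual feasible and $s\in R_k$.

**Proof.** The kernel of $A$ is given by $u^{a'}=Hv^a$, and its orthogonal complement by $u^{a'}=-Hv^a$. Hence $s$ is a feasible dual slack exactly when exchanging its $+$ and $-$ parts gives a primal feasible point. Also $b^Ty=n-e^Ts$. Strong duality yields $z^*=n-z^*$, so $z^*=n/2$. The exchange preserves $R_k$, so the dual assertion follows from the primal one.

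Let $x\in R_k$ be feasible, and put $v=(v^1+v^2)/2$ and $u=(u^1+u^2)/2$. Then $v\in F_k$, $u\in G_k$, $v\ge|u|$ and $u=H(v-e)$. From $\|u\|=\|v-e\|$ we get

$$e^Tx-z^*=4e^Tv-2p=2\sum_{i=1}^p(v_i^2-u_i^2)\ \ge\ 2(p-k-1)v_{k+1}^2 . \tag{5}$$

Set $r_i=(v_i+\dots+v_p)/\sqrt{p-i+1}$. Since $u_1=r_1-\sqrt p$ and $v_1\ge-u_1$,

$$v_1+r_1\ge\sqrt p .$$

For $i<p$, write $j=p-i+1$, $\lambda=1/\sqrt j$ and $\nu=\sqrt{1-\lambda^2}$. By the definitions,

$$r_i=\lambda v_i+\nu r_{i+1},\qquad u_{i+1}=\nu v_i-\lambda r_{i+1}.$$

Since $\nu/(1+\lambda)=(1-\lambda)/\nu=\sqrt{\omega_j}$, it follows that

$$v_{i+1}+r_{i+1}\ \ge\ u_{i+1}+r_{i+1}=\sqrt{\omega_j}\,(v_i+r_i).$$

Apply this for $i=1,\dots,k$ and use $r_{k+1}=\sqrt{p-k}\,v_{k+1}$. The result is

$$(1+\sqrt{p-k})^2\,v_{k+1}^2\ \ge\ p\prod_{j=p-k+1}^p\omega_j .$$

Finally, $(p-k-1)/(1+\sqrt{p-k})^2=\omega_{p-k}$. Substitution in (5) proves the lemma. ∎

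**Theorem 1.** Let $n=4p\ge8$ and $L\ge1$.

(i) If $x$ is feasible for (3) and available after $k\le n/4-2$ diagonal rounds, then

$$e^Tx-z^*\ \ge\ \frac n2\exp\left(-\frac{8(k+1)}{\sqrt{n-4}}\right).$$

The same bound holds for the dual error of an available feasible slack $s$.

(ii) If a point of precision $L$ for (3) is available after $k$ diagonal rounds, then

$$k+1\ge\min\left\{\frac n4,\ \frac{\sqrt{n-4}\,L}{27}\right\}.$$

(iii) For every even $m\ge4$ and every integer $t\ge1$, there is a program of the form (1), with $m$ equations and $2mt$ variables, on which precision $L$ after $k$ diagonal rounds requires

$$k+1\ge\min\left\{\frac m2,\ \frac{\sqrt{2m-4}\,L}{27}\right\}.$$

(iv) For every program of the form (1) with $n$ variables, a point of precision $L$ is available after $O(\min\{n,\sqrt nL\})$ diagonal rounds.

**Proof.** For $j\ge2$,

$$\ln(1/\omega_j)=2\operatorname{arsinh}\frac1{\sqrt{j-1}}\le\frac2{\sqrt{j-1}} .$$

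Furthermore,

$$\sum_{j=p-k}^p\frac2{\sqrt{j-1}}\le4\left(\sqrt{p-1}-\sqrt{p-k-2}\right)\le\frac{4(k+1)}{\sqrt{p-1}} .$$

Lemmas 2 and 3 now give (i).

For (ii), either $k+1\ge p$, or (i) applies and gives $8(k+1)\ge(L-\ln2)\sqrt{n-4}$. For $L\ge 1$ we have $(L-\ln2)/8\ge L/27$.

For (iii), take the matrix $A$ of (3) with $p=m/2$, and use the constraint matrix $[A\ \cdots\ A]$ with $t$ copies. Let $M$ be the $t\times t$ matrix with all entries $1/t$. The set

$$\mathcal K_k'=\{M\otimes B+(I-M)\otimes B'\ :\ B,B'\in\mathcal K_k\}$$

is an algebra, increases with $k$, and contains the two generators when $k=0$. The diagonal part of the displayed matrix is

$$I\otimes\Delta\big(B/t+(1-1/t)B'\big)\in\mathcal K'_{k+1}.$$

Hence every vector available after $k$ rounds consists of $t$ copies of one $x\in R_k$. It is feasible exactly when $x$ is feasible for (3). The new optimal value is at most $tz^*$, so precision $L$ for the copies implies precision $L$ for $x$. The argument for (ii) applies.

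For (iv), the Mizuno-Todd-Ye algorithm, started at $x=s=e$, reduces the gap from $n$ to $n\exp(-L)$ in $O(\sqrt nL)$ iterations [10],[16]. By Lemma 1, each iteration costs at most two rounds.

To obtain the bound $O(n)$, observe that $\mathcal A_{k+1}\ne\mathcal A_k$ only if $\mathcal A_{k+1}$ contains a new diagonal matrix. The sequence is therefore constant from $k=n-1$ on, and all the iterates lie in the subspace $\mathcal A_{n-1}e$. They are bounded, since $e^Tx+e^Ts=n+x^Ts\le2n$. Any limit point is optimal and lies in the same subspace. ∎

## 4. Entrywise Rounds

The entries of $H$ reveal the order of the chain, so program (3) is unsuitable for entrywise rounds. We replace $H$ by a matrix whose entries all have the same magnitude.

Let $w=2^r\ge8$ and $\Gamma=\mathbf F_2^r\times\mathbf Z_{w-1}$. Two points of $\Gamma$ are in the same *group* if their second components agree. Let $E$ be the matrix that averages over each group. Fix a bijection $i\mapsto\kappa_i$ from $\mathbf Z_{w-1}$ to $\mathbf F_2^r\setminus\{0\}$, and define

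$$Q_{(\xi,i),(\zeta,j)}=\frac1w(-1)^{\kappa_{i-j}\cdot(\xi+\zeta)} .$$

Let $\chi$ be the indicator vector of $\{0\}\times\mathbf Z_{w-1}$, and put $\psi=\chi-e/w$. Note that $e^T\psi=0$.

**Lemma 4.** $QE=EQ=0$, $\ Q^TQ=QQ^T=I-E$, and $Q\chi=Q^T\chi=\psi$.

**Proof.** A nontrivial character of $\mathbf F_2^r$ sums to zero, which gives $QE=EQ=0$.

Consider the entry of $Q^TQ$ at $(\zeta,j),(\zeta',j')$. If $j\ne j'$, then $\kappa_{i-j}\ne\kappa_{i-j'}$ for every $i$, and the sum over $\xi$ vanishes. If $j=j'$, the entry is

$$\frac1w\sum_{\kappa\ne0}(-1)^{\kappa\cdot(\zeta+\zeta')},$$

which equals $1-1/w$ for $\zeta=\zeta'$ and $-1/w$ otherwise. Thus $Q^TQ=I-E$. The same computation gives $QQ^T$, and the same character sum gives $Q\chi$ and $Q^T\chi$. ∎

In particular, $Qe=Q^Te=0$ and $Q^T\psi=\psi$.

The program has a block $x^0\in\mathbf R^{n_0}$ and $T$ *layers*

$$x^{j,\pm}=v^j\pm u^j\in\mathbf R^\Gamma,\qquad 1\le j\le T .$$

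So $n=n_0+2Tw(w-1)$. With $\gamma=(w-4)/(w-2)$, the equations are

$$u^1=\frac{n_0-e^Tx^0}{2w}\,\frac{\psi}{\|\psi\|^2},\qquad u^{j+1}=\gamma Qv^j\quad(1\le j<T). \tag{6}$$

They are linearly independent and hold at $x=e$. Put $\rho=\gamma(1-2/w)=1-4/w$.

**Lemma 5.** Let $1\le q<T$. If $x$ is feasible for (6) and $u^{q+1}=0$, then $e^Tx-z^*\ge n_0\rho^q/2$.

**Proof.** For a feasible point, put $a_j=\psi^Tu^j$ and $t_j=e^Tv^j$. Then

$$e^Tx=e^Tx^0+2\sum_{j=1}^Tt_j,\qquad wa_1=\tfrac12(n_0-e^Tx^0). \tag{7}$$

Since $e^Tu^j=0$, we have $a_j=\chi^Tu^j=-(e-\chi)^Tu^j$. The inequality $v^j\ge|u^j|$ therefore gives

$$\chi^Tv^j\ge a_j,\qquad \delta_j:=t_j-2a_j\ge0 .$$

We first bound $z^*$. Since $|\psi|=(1-2/w)\chi+e/w$, we have $\gamma Q|\psi|=\rho\psi$. Hence the point

$$x^0=0,\qquad u^j=\rho^{j-1}\frac{n_0}{2w}\frac{\psi}{\|\psi\|^2},\qquad v^j=|u^j|$$

is feasible. It has $t_j=2a_j=\rho^{j-1}n_0/w$. By (7), $z^*\le n_0/2$.

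Now let $x$ be as in the statement. For $j\le q$,

$$a_{j+1}=\gamma\psi^Tv^j\ge\gamma\left(a_j-\frac{t_j}w\right)\ge\rho a_j-\frac{\delta_j}w . \tag{8}$$

Iterating (8) and using $a_{q+1}=0$ gives $\sum_{j\le q}\delta_j\ge w\rho^qa_1$. Inequality (8) also gives

$$t_j+\frac w2(a_{j+1}-a_j)\ge\frac{\delta_j}2 .$$

Summing over $j\le q$, we find $2\sum_{j\le q}t_j\ge(1+\rho^q)wa_1$. By (7) and $e^Tx^0\ge0$,

$$e^Tx\ \ge\ e^Tx^0+\frac{1+\rho^q}2\,(n_0-e^Tx^0)\ \ge\ \frac{1+\rho^q}2\,n_0 .$$

Subtracting $z^*\le n_0/2$ finishes the proof. ∎

**Lemma 6.** For program (6) and $0\le k\le T-2$, every vector of $\mathcal B_ke$ has $u^{k+2}=0$.

**Proof.** Decompose $\mathbf R^n$ orthogonally into the space of $x^0$ and the spaces $V_j,U_j$ of $v^j,u^j$. Identify each $V_j$ and $U_j$ isometrically with $\mathbf R^\Gamma$, and write $B[\cdot,\cdot]$ for the blocks of a matrix. For $g,h\in\Gamma$ and signs $\sigma,\tau$, its entries in the original variables are

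$$B_{(i,g,\sigma),(j,h,\tau)}=\tfrac12\big(B[V_i,V_j]+\sigma B[U_i,V_j]+\tau B[V_i,U_j]+\sigma\tau B[U_i,U_j]\big)_{gh}. \tag{9}$$

Let $\mathcal L_k$ be the set of matrices that satisfy the following two conditions for every $j>k$. Conditions on $U_{T+1}$ are void.

(a) The four blocks on $V_j\oplus U_{j+1}$ satisfy

$$
\begin{aligned}
B[V_j,V_j]&\in\operatorname{span}\{I,E,J\}, & B[V_j,U_{j+1}]&\in\operatorname{span}\{Q^T\},\\
B[U_{j+1},V_j]&\in\operatorname{span}\{Q\}, & B[U_{j+1},U_{j+1}]&\in\operatorname{span}\{I,E\}.
\end{aligned}
$$

(b) All other blocks in the block row and block column of $U_{j+1}$ vanish. All other blocks in the block row of $V_j$ have equal rows, and all other blocks in its block column have equal columns.

We show that $\mathcal B_k\subseteq\mathcal L_k$.

*Step 1: $\mathcal L_k$ is an algebra.* Let $R$ be the subspace on which $v^j$ is a constant vector and $u^{j+1}=0$ for all $j>k$. Its orthogonal complement is the sum over $j>k$ of the spaces

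$$N_j=\{(v,u)\in V_j\oplus U_{j+1}:e^Tv=0\}.$$

Conditions (a) and (b) say exactly that $B=B'+B''$, with $B'$ and $B''$ as follows. The matrix $B'$ vanishes on $R^\perp$ and has range in $R$. The only nonzero blocks of $B''$ are those of maps

$$(v,u)\mapsto\big((\alpha_1I+\alpha_2E)v+\alpha_3Q^Tu,\ \ \alpha_4Qv+(\alpha_5I+\alpha_6E)u\big) \tag{10}$$

on $V_j\oplus U_{j+1}$, $j>k$, with coefficients depending on $j$.

Such a $B''$ preserves $R$ and every $N_j$. Therefore $B\in\mathcal L_k$ if and only if $B$ preserves $R$ and acts on each $N_j$ by a rule (10). By Lemma 4, these rules are closed under composition, so $\mathcal L_k$ is an algebra. Since $e\in R$, we also have $\mathcal L_ke\subseteq R$.

*Step 2: $\mathcal B_0\subseteq\mathcal L_0$.* The matrix $J$ is of the type $B'$. The first equation of (6) contributes to $A^TA$ only blocks among $x^0$ and $U_1$, and these are unrestricted. The equation for $u^{j+1}$ contributes, on $V_j\oplus U_{j+1}$, a multiple of

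$$\begin{pmatrix}\gamma^2(I-E)&-\gamma Q^T\\-\gamma Q&I\end{pmatrix}.$$

Thus $A^TA\in\mathcal L_0$.

*Step 3: entrywise functions of members of $\mathcal L_k$ lie in $\mathcal L_{k+1}$.* Let $\mathcal E_k$ be the set of matrices $B$ such that $B$ and $B^T$ both obey the following four rules.

1. For $j\ge k+2$, the entry at $(j,g,\sigma),(j,h,\tau)$ depends only on $j$ and on which of five cases holds. Two cases are $g=h$ with $\sigma\tau=\pm1$. Two are $g\ne h$ in the same group with $\sigma\tau=\pm1$. The fifth is that $g$ and $h$ are in different groups.
2. For $j\ge k+2$, the entry at $(j+1,g,\sigma),(j,h,\tau)$ depends only on $j$ and $\sigma Q_{gh}$.
3. The entry at $(k+2,g,\sigma),(k+1,h,\tau)$ depends only on $h$, $\tau$ and $\sigma Q_{gh}$.
4. If $j\ge k+2$ and the column lies outside layers $j-1,j,j+1$, the entry in row $(j,g,\sigma)$ does not depend on $g$ or $\sigma$.

These rules only require certain entries to be equal. Hence $\mathcal E_k$ is closed under entrywise functions of any number of arguments, and it suffices to prove

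$$\mathcal L_k\subseteq\mathcal E_k\subseteq\mathcal L_{k+1}.$$

Use (9) to translate the rules into blocks. Since $\sigma Q_{gh}$ takes only the values $\pm1/w$, every function of it is affine. For $j\ge k+2$ the translations are as follows.

* Rule 1 holds exactly when $B[V_j,V_j]\in\operatorname{span}\{I,E,J\}$, $B[U_j,U_j]\in\operatorname{span}\{I,E\}$, and $B[U_j,V_j]=B[V_j,U_j]=0$. Indeed, such blocks obey Rule 1, and both descriptions define spaces of dimension five.
* Rule 2 holds exactly when $B[V_{j+1},V_j]\in\operatorname{span}\{J\}$, $B[U_{j+1},V_j]\in\operatorname{span}\{Q\}$, and $B[V_{j+1},U_j]=B[U_{j+1},U_j]=0$.
* Rule 3 says that the entry equals $\alpha(h,\tau)+\beta(h,\tau)\sigma Q_{gh}$. Equivalently, the two blocks in row $V_{k+2}$ and columns $V_{k+1},U_{k+1}$ have equal rows, and the corresponding blocks in row $U_{k+2}$ are $Q$ times a diagonal matrix.
* Rule 4 holds exactly when, in the columns concerned, the blocks in row $U_j$ vanish and those in row $V_j$ have equal rows.

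Conditions (a) and (b) for all $j\ge k+1$ imply these four statements for $B$ and $B^T$. Conversely, the four statements for $B$ and $B^T$ cover every block whose row or column belongs to a layer $j\ge k+2$, and they imply (a) and (b) for all $j\ge k+2$. The blocks between $U_{k+2}$ and layer $k+1$, where Rule 3 allows extra freedom, are unrestricted in $\mathcal L_{k+1}$. This proves both inclusions.

By Steps 1–3 and induction, $\mathcal B_k\subseteq\mathcal L_k$. Therefore $\mathcal B_ke\subseteq R$, and $u^{k+2}=0$ on $R$. ∎

**Theorem 2.** Let $2\le L\le n/512$. There is a program of the form (1), with $n$ variables and rational coefficients of $O(\log n)$ bits each, with the following property. If a point of precision $L$ is available after $k$ entrywise rounds, then

$$k+1\ge\frac1{60}\,n^{1/3}L^{2/3}.$$

**Proof.** Let $w$ be the largest power of two not exceeding $(n/L)^{1/3}$, so that $w\ge8$. Use program (6) with

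$$T=\left\lfloor\frac n{4w^2}\right\rfloor,\qquad n_0=n-2Tw(w-1)\ge\frac n2 .$$

Its coefficients have the stated size, since $\|\psi\|^2=(w-1)^2/w$.

We have $n/(4w^2)\ge n^{1/3}L^{2/3}/4\ge4$, so $T\ge n^{1/3}L^{2/3}/8$. This settles the case $k+1\ge T$. Otherwise Lemmas 5 and 6 apply with $q=k+1$ and give

$$n\exp(-L)\ \ge\ \frac n4\left(1-\frac4w\right)^{k+1}\ \ge\ \frac n4\exp\left(-\frac{8(k+1)}w\right).$$

Hence $k+1\ge w(L-\ln4)/8\ge0.3\,wL/8$. The conclusion follows from $w>(n/L)^{1/3}/2$. ∎

## 5. Further Remarks

Theorem 1 limits how soon the fast local behavior of [16] can dominate. Let $\theta^j$ be the predictor step lengths of that algorithm on program (3), started at $x=s=e$. After $k$ iterations the gap is $n\prod_{j<k}(1-\theta^j)$. Therefore

$$\sum_{j<k}\theta^j\le\ln2+\frac{16k+8}{\sqrt{n-4}}\qquad\text{for }k\le n/8-1 .$$

The average step over the first $\lfloor n/8\rfloor-1$ iterations is thus $O(1/\sqrt n)$, although the gap ultimately converges quadratically [15].

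Higher-order predictors are covered at logarithmic cost. For $l\ge2$, the Taylor coefficients of a weighted path with linearly varying weights solve (2) with $f=g=0$ and

$$h=-\sum_{0<i<l}X^{(i)}s^{(l-i)}.$$

If $l\le2q+1$, each product has a factor of order at most $q$. One diagonal round therefore extends the known orders from $q$ to $2q+1$, and a predictor of order $r$ costs at most $\lceil\log_2(r+1)\rceil$ rounds. With a bounded number of correctors per iteration, such a method needs $\Omega(\min\{n,\sqrt nL\}/\log(r+1))$ iterations on (3).

The data of (3) contain square roots, but the factor $\sqrt n$ does not depend on them. In Section 4, replace $\Gamma$ by a single group of $w\ge8$ points, take $Q=I-J/w$, and let $\chi$ be a unit vector. Lemmas 4 and 5 and the first two steps of Lemma 6 remain valid, and $\mathcal L_k\subseteq\mathcal L_{k+1}$ by definition. By (9), the diagonal of a member of $\mathcal L_k$ is constant on each layer $j\ge k+2$, so its diagonal part lies in $\mathcal L_{k+1}$. Thus $\mathcal A_k\subseteq\mathcal L_k$. Taking $w=\lfloor\sqrt{n/L}\rfloor$, $T=\lfloor n/(4w)\rfloor$ and $n_0=n-2Tw$ gives $k+1=\Omega(\sqrt{nL})$ for diagonal rounds when $2\le L\le n/64$, with rational coefficients of $O(\log n)$ bits.

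Some restriction on the algorithm is unavoidable here: given free scalars and the unit vectors, one could simply write down a solution. Our restriction excludes pivoting and tie-breaking by index. It also excludes random sketches, including the randomized estimates of leverage scores in [6]; the theorems cover exact scores. The results are not lower bounds on the general complexity of linear programming.

For $1\le L\le\sqrt n$, any worst-case improvement in the order $\sqrt nL$ must use an operation outside the diagonal class. For entrywise rounds and fixed $L\ge2$, the true exponent of $n$ lies between $1/3$ and $1/2$, and we have not determined it.
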